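\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\eQ}{\varepsilon_{\mathcal{Q}}}
\newcommand{\eoff}{\epsilon_{\mathrm{off}}}
\newcommand{\ebias}{\epsilon_{\mathrm{bias}}}
\newcommand{\ql}{\underline{q}}
\newcommand{\pih}{\widehat{\pi}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf A Short Regret Analysis of\\ Stackelberg Batch Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch reinforcement learning seeks a good policy from a fixed set of transitions. Zhou and Qu cast this task as a leader-follower game with a kernel Bellman penalty, and their main theorem asserts an $n^{-1/3}$ regret bound under realizability alone. That statement is false as printed, as a one-state example shows. We give a short proof of a corrected theorem. Our inequality needs no data coverage, no Bellman closedness and no richness of the kernel. It keeps the original off-support term and corrects the on-support bias term. When the kernel class contains the on-support part of the comparator's density ratio, it yields the whole printed bound, with a penalty level that takes misspecification into account. Neither proviso can be dropped. A smaller penalty improves the rate to $n^{-1/2}$. The proof has two steps. Parseval's identity removes the kernel class from the concentration problem, and the follower's optimality makes the width of the version space bound itself.
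\end{abstract}

\section{Introduction}

In batch reinforcement learning (RL) the learner cannot collect new data, so some policies cannot be evaluated reliably. Pessimistic methods score each policy by a low value that is still compatible with the data, and then optimize the score. \citet{ZQ} implement this idea as a Stackelberg game. The leader proposes a policy. The follower replies with a value function that minimizes the initial value plus a squared kernel Bellman error.

Their main result \citep[Theorem~5.3]{ZQ} bounds the regret against an arbitrary comparator by an off-support error, an on-support bias, a statistical error of order $n^{-1/3}$ and a misspecification error. A proof faces two obstacles. The kernel class may be infinite-dimensional, yet its complexity does not appear in the bound. Also, the follower is only penalized for violating the Bellman equation, so the size of its violation is not known in advance. This raises the following question:

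\begin{quote}
\textit{Can the regret of this game be read off from the two players' optimality conditions and a single scalar maximal inequality?}
\end{quote}

It can, once the statement is repaired. Our contributions are as follows. First, we prove a regret inequality that holds for every comparator, every bounded kernel and every penalty level (Theorem~\ref{thm:main}). For the first obstacle, we expand in an orthonormal basis and sum a scalar bound over the coordinates. For the second, we note that the follower's violation and the width of the version space control each other.

Second, we deduce the bound of \citet{ZQ} whenever the kernel class represents the comparator's density ratio on the support of the data (Theorem~\ref{thm:zq}). This hypothesis is absent from their statement. We do not prove that statement verbatim, because it is false: Section~\ref{sec:counter} gives an instance whose regret stays at $1/8$ while the claimed bound tends to zero. A second example shows that the penalty must be lowered under misspecification.

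Third, the same inequality gives the rate $n^{-1/2}$ for the same game (Theorem~\ref{thm:fast}). It also shows that no added hypothesis is needed for realizable linear value classes and a Gaussian kernel (Theorem~\ref{thm:linear}).

Section~\ref{sec:related} reviews earlier arguments. Sections~\ref{sec:prelim} and~\ref{sec:game} fix the setting and recall the original claim. Section~\ref{sec:main} states the results and Section~\ref{sec:counter} gives the counterexamples. The theorems are proved in the Appendix.

\section{Related Works}\label{sec:related}

Bounding the regret by the width of the comparator's version space, and splitting that width into on-support and off-support parts, is the method of \citet{Xie21}. We use it too. Their penalized algorithm and that of \citet{Cheng22} were analyzed under Bellman closedness, with rate $n^{-1/3}$. \citet{NA23} obtained $n^{-1/2}$ for a penalized critic, again under closedness. The idea of absorbing the comparator's Bellman error into the quadratic penalty appears in their decoupling argument, and our last step is a version of it.

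Weighted average Bellman errors replace closedness by a condition on a class of weights \citep{XJ20,JH20}; see \citet{JX25} for a survey and \citet{Li26} for a recent use. The guarantees closest to ours are those of \citet{ZW22} and \citet{Zhu23}. The former treat hard constraints, using self-normalized empirical processes and the entropy of the test class. The latter treat an unsquared penalty, using a performance-difference decomposition, Bernstein's inequality and a union bound over finitely many weights. \citet{Zhou23} studies a constrained relative of the present game, with a bound that involves the pseudo-dimension of the weights. None of these results covers a squared penalty over a kernel ball. For one fixed value function, \citet{Feng21} control the kernel loss by concentration in Hilbert space. Our uniform bound adapts the trace computation for kernel balls of \citet{BM02}.

Compared with these arguments, ours needs no net or union bound for the weights, no variance-sensitive inequality and no performance-difference decomposition. It also needs no theory of $U$-processes for the kernel loss. The version of \citet{ZQ} available to us does not include its appendix. We therefore make no line-by-line comparison with it, and we use none of its lemmas.

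\section{Preliminaries}\label{sec:prelim}

Consider a Markov decision process with states $\mathcal S$, actions $\mathcal A$, transition kernel $P$, reward $r\ge0$, discount $\gamma\in[0,1)$ and initial state $s^0$. For a policy $\pi$ write
\[
q(s,\pi)=\E_{a\sim\pi(\cdot|s)}q(s,a),\qquad
P^\pi q(s,a)=\E_{s'\sim P(\cdot|s,a)}q(s',\pi),\qquad
\mathcal B^\pi q=r+\gamma P^\pi q.
\]
Let $q^\pi$ be the fixed point of $\mathcal B^\pi$, let $J(\pi)=q^\pi(s^0,\pi)$, and let $d_\pi$ be the normalized discounted visitation. Regret is measured by $\Gap(\pi,\pih)=(1-\gamma)(J(\pi)-J(\pih))$.

The data are $n$ independent transitions $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\mu$, $r_i=r(s_i,a_i)$ and $s_i'\sim P(\cdot|s_i,a_i)$. We write $\E_\mu$ for the expectation over one transition and $\E_n$ for the sample mean. The Lebesgue decomposition
\[
d_\pi=w_\pi\,\mu+d_\pi^\perp
\]
defines the on-support density ratio $w_\pi$ and the off-support part $d_\pi^\perp$.

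The learner has a policy class $\Pi$, a value class $\Q$ and a weight class $\Omega$. The last is the unit ball of a separable reproducing kernel Hilbert space $\Hk$ on $\mathcal S\times\mathcal A$, with kernel $K$ and norm $\|\cdot\|_K$. The following conditions correspond to Assumptions 1, 4 and 5 of \citet{ZQ}, whose $V_{\max}$ and $\mathcal C^\tau_\infty$ we abbreviate to $V$ and $\kappa$. Their Assumptions 2 and 3 concern a gradient iteration and are not needed.

\begin{assump}[Realizability]\label{as:real}
For each $\pi\in\Pi$ some $q_\pi^\circ\in\Q$ satisfies $\E_\rho[(q^\circ_\pi-\mathcal B^\pi q^\circ_\pi)^2]\le\eQ$ for both $\rho=d_\pi$ and $\rho=\mu$.
\end{assump}

If $q^\pi\in\Q$ for all $\pi\in\Pi$, then $\eQ=0$ for any $\mu$. In the approximate case the original assumption ranges over all visitations of $\Pi$. We take it to cover $\mu$, as it does when the behavior policies belong to $\Pi$.

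\begin{assump}[Boundedness]\label{as:bound}
All $q\in\Q$ and all $q^\pi$ take values in $[0,V]$. For some $\kappa\ge1$, all $\tau\in\Omega$ satisfy $|\tau|\le\kappa$; equivalently, $K(x,x)\le\kappa^2$ for all $x=(s,a)$.
\end{assump}

The original asks for $0\le\tau\le\kappa$. We drop the sign condition, which on a symmetric ball would force $\Omega=\{0\}$.

Let $D_\Q$ and $D_\Pi$ be the pseudo-dimensions of $\Q$ and $\Pi$, and let $D=D_\Q+D_\Pi\ge1$. To give $D_\Pi$ a meaning, we regard policies as densities $\pi(a|s)\le A$ with respect to a probability measure $\nu$ on $\mathcal A$. For finitely many actions one can always take $A=|\mathcal A|$, and for soft-max policies with logits in $[-b,b]$ one can take $A=e^{2b}$. Only $\ln A$ enters the bounds. We assume the usual measurability of suprema and, as in the original, that the optimizers named below exist. The letter $c$ denotes an absolute constant that may change from line to line.

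\section{Stackelberg Policy Learning}\label{sec:game}

Define the residual and the kernel loss by
\[
\Delta_{\pi,q}(s,a,s')=r(s,a)+\gamma q(s',\pi)-q(s,a),\qquad
\ell_\pi(q)=\sup_{\tau\in\Omega}\big|\E_n[\tau\Delta_{\pi,q}]\big|.
\]
By the reproducing property, $\ell_\pi(q)^2=n^{-2}\sum_{i,j}\Delta_i\Delta_jK(x_i,x_j)$, where $\Delta_i$ is the residual of the $i$th transition and $x_i=(s_i,a_i)$. For a penalty level $\lambda>0$, the game played on the data is
\begin{equation}\label{eq:game}
\begin{aligned}
&\text{Leader:}&&\pih\in\argmax_{\pi\in\Pi}\ \ql^\pi(s^0,\pi),\\
&\text{Follower:}&&\ql^\pi\in\argmin_{q\in\Q}\ \big\{q(s^0,\pi)+\lambda\,\ell_\pi(q)^2\big\}.
\end{aligned}
\end{equation}
Ties may be broken in any way.

Given a comparator $\pi$ and a radius $\varepsilon_n$, the version space is $\Q_{\varepsilon_n}=\{q\in\Q:\ell_\pi(q)\le\varepsilon_n\}$. Let $q^\pi_{\max}$ and $q^\pi_{\min}$ maximize and minimize $q(s^0,\pi)$ over it, and put
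\[
g=(I-\gamma P^\pi)(q^\pi_{\max}-q^\pi_{\min}),\qquad
\eoff=\int g\,\mathrm d d_\pi^\perp=\E_{d_\pi}[\mathbf 1_{\mu=0}\,g].
\]

We can now recall the original claim. Let $\mathcal E=(1+e^D\max\{D_\Q,D_\Pi\})^2\kappa^{2D}$ and $L_0=\ln(\mathcal E/\delta)$. For $\lambda=\widetilde{\mathcal O}((n^2V/(\kappa L_0))^{1/3})$ and some $\mathcal C\in[1,\kappa)$, \citet[Theorem~5.3]{ZQ} assert that, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
\begin{aligned}
\Gap(\pi,\pih)\le\widetilde{\mathcal O}\bigg(&\min_{\rho:\,\|\rho/\mu\|_{L_2(\mu)}\le\mathcal C}\E_{(d_\pi-\rho)^+}\Big[\mathbf 1_{\mu=0}\,g+\mathbf 1_{\mu>0}\,\mathfrak M(V,\gamma)\sqrt{L_0/n}\Big]\\
&+\mathcal C\sqrt[3]{\mathfrak M(V)L_0/n}+\sqrt{\mathfrak M(\kappa)\eQ}\bigg).
\end{aligned}
\end{equation}
Here $\mathfrak M(\cdot)$ are constants depending on their arguments, and $\widetilde{\mathcal O}$ ignores higher-order terms. An admissible $\rho$ has a density with respect to $\mu$. Hence the minimum lies between $\eoff$ and $\eoff+\mathfrak M(V,\gamma)\sqrt{L_0/n}$.

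The radius $\varepsilon_n$ is not specified in that statement, so we fix it here. With $c_0$ the absolute constant of Lemma~\ref{lem:dev}, put
\[
L=D\ln(eA)+\ln(1/\delta),\qquad
\zeta=c_0\kappa V\sqrt{L/n},\qquad
\eta=\zeta+\kappa\sqrt{\eQ}.
\]
Note that $L\le L_0\ln(eA)$. We take the least radius that is at least the noise level $\eta$ and admits the follower's reply:
\begin{equation}\label{eq:radius}
\varepsilon_n=\max\{\eta,\ \ell_\pi(\ql^\pi)\}.
\end{equation}
Larger radii, including a deterministic one, are covered as well.

\section{Main Results}\label{sec:main}

\subsection{Regret Analysis}

Our first result places no condition on the coverage of $\mu$ or on the richness of $\Hk$.

\begin{thm}[Regret Inequality]\label{thm:main}
Under Assumptions~\ref{as:real} and~\ref{as:bound}, with probability at least $1-\delta$ the following holds for all $\lambda>0$, $\pi\in\Pi$ and $\tau\in\Hk$. With $\beta=(1-\gamma)\lambda$ and $\ebias(\tau)=\E_\mu[(w_\pi-\tau)g]$,
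\begin{equation}\label{eq:main}
\Gap(\pi,\pih)\le2\eoff+2\ebias(\tau)+\frac{16\|\tau\|_K^2}{\beta}+2\beta\eta^2+2\sqrt{\eQ}.
\end{equation}
If $g$ is instead defined from any radius $\varepsilon_n$ at least as large as \eqref{eq:radius}, such as $\sqrt{\eta^2+V/\lambda}$, then
\begin{equation}\label{eq:any}
\Gap(\pi,\pih)\le\eoff+\ebias(\tau)+4\|\tau\|_K\,\varepsilon_n+\beta\eta^2+2\sqrt{\eQ}.
\end{equation}
\end{thm}

The measure $\tau\mu$ plays the role of $\rho$ in \eqref{eq:claim}, and minimizing over $\tau$ trades bias against statistical error. The bias is at most $2V\|w_\pi-\tau\|_{L_1(\mu)}$. Unlike its counterpart in \eqref{eq:claim}, it carries no factor $n^{-1/2}$, because more data cannot reveal a residual that the kernel does not test. The next quantity is the cost of removing the bias.

\begin{definition}[Representation Cost]
Let $C_\pi\in[0,\infty]$ be the infimum of $\|\tau\|_K$ over those $\tau\in\Hk$ for which
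\[
\E_\mu\big[(w_\pi-\tau)\,(I-\gamma P^\pi)(q-q')\big]=0\qquad\text{for all }q,q'\in\Q.
\]
\end{definition}

Matching a weight only against Bellman residuals is a familiar device in minimax methods \citep{XJ20,JX25}. If $w_\pi\in\Omega$, that is, if $\Omega$ contains the ratio it was introduced to model, then $C_\pi\le1$. This condition concerns one policy and leaves $d_\pi^\perp$ unrestricted.

\begin{thm}[The Zhou--Qu Bound, Corrected]\label{thm:zq}
Suppose Assumptions~\ref{as:real} and~\ref{as:bound} hold, and set
\[
\alpha=\Big(\frac{\kappa^2L}{n}\Big)^{1/3},\qquad
\lambda=\frac1{(1-\gamma)(V\alpha^2+\kappa\sqrt{\eQ})}.
\]
With probability at least $1-\delta$, every $\pi\in\Pi$ with $C_\pi\le1$ satisfies
\begin{equation}\label{eq:zq}
\Gap(\pi,\pih)\le2\eoff+c\,\kappa^{2/3}\sqrt[3]{V^3L/n}+c\sqrt{\kappa^2\eQ}.
\end{equation}
\end{thm}

This gives \eqref{eq:claim} with $\mathfrak M(V)=cV^3$ and $\mathfrak M(\kappa)=c\kappa^2$, up to the logarithm $\ln(eA)$ in $L$. The constant is $\mathcal C=\kappa^{2/3}$, which lies in $[1,\kappa)$ whenever that interval is nonempty. No higher-order term or factor $\ln n$ is hidden, and the nonnegative bias term of \eqref{eq:claim} is not needed.

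The penalty is always $\mathcal O(n^{2/3})$, and it has exactly that order when $\eQ=0$. In that case the rate does not depend on our choices. By \eqref{eq:main}, every $\lambda$ of order $n^{2/3}$, the original one included, gives the rate $n^{-1/3}$. By \eqref{eq:any}, so does the deterministic radius $\sqrt{\eta^2+V/\lambda}$.

Balancing the two terms of \eqref{eq:main} that contain $\beta$ gives a better rate.

\begin{thm}[Best-Effort Regret]\label{thm:fast}
Suppose Assumptions~\ref{as:real} and~\ref{as:bound} hold, and set $\lambda=1/((1-\gamma)\eta)$. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies
\[
\Gap(\pi,\pih)\le2\eoff+(16C_\pi^2+4)\,\kappa\Big(c_0V\sqrt{L/n}+\sqrt{\eQ}\Big).
\]
\end{thm}

For a comparator with $d_\pi\ll\mu$ the term $\eoff$ vanishes. In particular, suppose that $\eQ=0$, that $1\in\Omega$, and that $d_{\pi_b}=\mu$ for some $\pi_b\in\Pi$. Then $C_{\pi_b}\le1$. Thus Theorem~\ref{thm:zq} contains the policy improvement guarantee of \citet[Theorem~5.5]{ZQ}, and Theorem~\ref{thm:fast} sharpens its rate to $n^{-1/2}$.

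\subsection{A Case Study with Feature Mapping}

Suppose now that $\Q$ is linear in a finite feature map or, more generally, spans a finite-dimensional space. Then a rich kernel makes $C_\pi$ finite for every comparator.

\begin{thm}\label{thm:linear}
Suppose Assumptions~\ref{as:real} and~\ref{as:bound} hold with $\eQ=0$, the span of $\Q$ is finite-dimensional, and $\Hk$ is dense in $L_1(\mu)$. Then $C_\pi<\infty$ for all $\pi\in\Pi$. With $\alpha$ and $\lambda$ as in Theorem~\ref{thm:zq}, with probability at least $1-\delta$ every $\pi\in\Pi$ satisfies
\[
\Gap(\pi,\pih)\le2\eoff+cV\alpha+16C_\pi^2V\alpha^2.
\]
\end{thm}

For a fixed instance the last term is of the higher order $n^{-2/3}$, so here \eqref{eq:claim} holds with no condition on the comparator. Density holds for a strictly positive definite kernel on a finite space. It also holds for the Gaussian kernel on $\mathbb R^d$ with any $\mu$ \citep[Theorem~4.63]{SC08}.

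\section{Counterexamples}\label{sec:counter}

Theorem~\ref{thm:zq} adds a condition on $C_\pi$ and lets $\lambda$ depend on $\eQ$. We show that neither change can be omitted. Both examples have one state, $\gamma=0$, $V=1$, $\kappa=2$, $A=2$ and pseudo-dimensions at most $2$.

\subsection{A Residual That the Kernel Misses}

Let $\mathcal A=[-1,1]$, let $\mu=\nu$ be uniform, and let $\sigma(a)\in\{\pm1\}$ be the sign of $a$. Set
\[
r=\tfrac12+\tfrac14\sigma,\qquad
\pi_p=1+p\sigma\quad(\tfrac12\le p\le1),\qquad
q_\theta=\tfrac12+\tfrac14(\theta^2-1)\sigma\quad(\theta^2\le2).
\]
Since $q_{\sqrt2}=r$, realizability is exact. Take any kernel with $K(a,a)\le4$ such that $\E_\mu[\sigma\tau]=0$ for all $\tau\in\Hk$. Constant kernels qualify. So does the kernel of the hyperplane $\{\tau:\E_\mu[\sigma\tau]=0\}$ in a Gaussian kernel space. The latter is even strictly positive definite, because the Gaussian space is dense in $C[-1,1]$ and $\sigma\mu$ has no atoms.

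We have $\ell_\pi(q_\theta)^2=(2-\theta^2)^2S/16$, where $S=n^{-2}\sum_{i,j}\sigma(a_i)\sigma(a_j)K(a_i,a_j)\ge0$. The terms with $i\ne j$ have mean zero, so $\E S\le4/n$. By Markov's inequality, $\lambda S<1/2$ with probability at least $1-8\lambda/n$. On that event the follower's objective
\[
\tfrac12+\tfrac14p(\theta^2-1)+\tfrac1{16}\lambda S(2-\theta^2)^2
\]
has derivative at least $1/8-\lambda S/4>0$ with respect to $\theta^2$. The follower therefore plays $\theta=0$. The leader sees the value $1/2-p/4$ and picks $p=1/2$. But $J(\pi_p)=1/2+p/4$, so
\[
\Gap(\pi_1,\pih)=1/8.
\]
For every $\lambda=o(n)$ this happens with probability tending to one. The instance does not depend on $n$, and $\eoff=\eQ=0$, so the right side of \eqref{eq:claim} tends to zero.

\subsection{A Penalty That Ignores Misspecification}

Let $\lambda>16$ and $\xi=\lambda^{-1/2}$. Take $\mathcal A=\{0,1\}$, let $\mu$ be the point mass at $0$, and let $K(a,a')=4\cdot\mathbf 1_{a=a'}$. Let $\pi_p$ play action $1$ with probability $p\in[0,1]$. Listing values at actions $0$ and $1$, set
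\[
r=(\tfrac12,\,0),\qquad q_\theta=\big(\tfrac12+\xi(1-\theta),\ \theta\big)\quad(0\le\theta\le1).
\]
The function $q_0$ shows that $\eQ=1/\lambda$ is admissible. The comparator $\pi_0$ has $d_{\pi_0}=\mu$ and $w_{\pi_0}=1\in\Omega$.

The penalty equals $4(1-\theta)^2$. Against $p=1$ the follower minimizes $\theta+4(1-\theta)^2$, so the leader sees the value $7/8$. Against $p\le1/2$ every reply has value at most $3/4+\xi/2<7/8$. The leader thus picks some $p>1/2$, and $\Gap(\pi_0,\pih)=p/2>1/4$. For $\lambda$ of order $n^{2/3}$, however, \eqref{eq:claim} would give $\widetilde{\mathcal O}(n^{-1/3})$.

\medskip
In both examples the population objectives are polynomials on compact parameter sets. The follower's population Hessians in $\theta$ are $p/2\ge1/4$ and $8$. Hence the Lipschitz condition in Assumption~2 of \citet{ZQ} holds. Their Assumption~3 concerns the step sizes and noise of the iteration, which play no part in \eqref{eq:game}.

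\section{Conclusion}

The regret of the Stackelberg game follows from one uniform deviation bound and one comparison of the follower's reply with a nearly true value function. The argument recovers the bound of \citet{ZQ} when the kernel represents the comparator's on-support ratio, gives the correct bias term when it does not, and attains the rate $n^{-1/2}$ after retuning. Like the original theorem, it concerns global solutions of the game. We have not considered the local equilibria reached by gradient methods, or how to choose $\lambda$ when $\eQ$ is unknown.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Uniform Deviation}

We use three classical facts about scalar random variables.

\begin{itemize}
\item[(F1)] \citep[Corollary~3]{Haussler95} For every probability measure $m$ and $u\in(0,1]$, a class of $[0,1]$-valued functions of pseudo-dimension $d$ has a $u$-net in $L_1(m)$ of size at most $e(d+1)(2e/u)^d$.

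\item[(F2)] \citep[Theorem~2.14.1]{VW96} Let $|h|\le H$ for all $h$ in a class $\mathcal G$. Suppose that, for all $t\in(0,1]$ and all finitely supported probability measures $m$ with $\|H\|_{L_2(m)}>0$, the class is covered by $N(t)$ balls of radius $t\|H\|_{L_2(m)}$ in $L_2(m)$. Then, for an i.i.d.\ sample,
\[
\E\sup_{h\in\mathcal G}|\E_nh-\E h|^2\le\frac{c\,\E H^2}{n}\Big(\int_0^1\sqrt{1+\ln N(t)}\,\mathrm dt\Big)^2.
\]

\item[(F3)] \citep{McD89} If a function $Z$ of $n$ independent variables changes by at most $b$ when one variable is changed, then $Z\le\E Z+b\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.
\end{itemize}

\begin{lemma}\label{lem:dev}
Under Assumption~\ref{as:bound} there is an absolute constant $c_0$ such that, with probability at least $1-\delta$,
\[
Z:=\sup_{\pi\in\Pi,\;q\in\Q,\;\tau\in\Omega}\big|(\E_n-\E_\mu)[\tau\Delta_{\pi,q}]\big|\le c_0\kappa V\sqrt{L/n}=\zeta.
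\]
\end{lemma}

\begin{proof}
Let $\mathcal F=\{\Delta_{\pi,q}:\pi\in\Pi,\ q\in\Q\}$. Since $0\le r\le q^\pi\le V$, its members and their pairwise differences are bounded in absolute value by $2V$.

We first cover $\mathcal F$. Given a probability measure $m$ on triples $(s,a,s')$, draw $a'\sim\nu$ independently, and let $\bar m$ be the average of the laws of $(s,a)$ and $(s',a')$. As $|\pi q-\pi'q'|\le A|q-q'|+V|\pi-\pi'|$ and $A\ge1$,
\[
\|\Delta_{\pi,q}-\Delta_{\pi',q'}\|_{L_1(m)}\le2A\|q-q'\|_{L_1(\bar m)}+2V\|\pi-\pi'\|_{L_1(\bar m)}.
\]
Apply (F1) to $\Q/V$ and $\Pi/A$ with $u=t^2/(2A)$. This gives a net for $\mathcal F$ of size at most $N(t)=(cA/t^2)^D$. Its radius is at most $2Vt^2$ in $L_1(m)$, and hence at most $2Vt$ in $L_2(m)$.

Let $(\phi_j)$ be an orthonormal basis of $\Hk$, so that $\sum_j\phi_j(x)^2=K(x,x)\le\kappa^2$. The class $\phi_j\mathcal F$, with envelope $2V|\phi_j|$, satisfies the hypothesis of (F2) with the same $N(t)$: use the net above for the probability measure proportional to $\phi_j^2m$. The squared integral in (F2) is at most $cD\ln(eA)$. Parseval's identity for the bounded linear functional $\tau\mapsto(\E_n-\E_\mu)[\tau f]$ now gives
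\begin{align*}
\E Z^2&=\E\sup_{f\in\mathcal F}\sum_j\big|(\E_n-\E_\mu)[\phi_jf]\big|^2
\le\sum_j\E\sup_{f\in\mathcal F}\big|(\E_n-\E_\mu)[\phi_jf]\big|^2\\
&\le\frac{cV^2D\ln(eA)}{n}\sum_j\E_\mu\phi_j^2
\le\frac{c\kappa^2V^2D\ln(eA)}{n}.
\end{align*}
Changing one transition changes $Z$ by at most $4\kappa V/n$, so (F3) finishes the proof.
\end{proof}

\subsection{The Game}

We work on the event of Lemma~\ref{lem:dev}; the rest is deterministic. Write $v_\pi(f)=(1-\gamma)f(s^0,\pi)$. Telescoping along a trajectory of $\pi$ shows that, for bounded $f$,
\begin{equation}\label{eq:tele}
v_\pi(f)=\E_{d_\pi}[(I-\gamma P^\pi)f].
\end{equation}
In particular $v_\pi(q)-(1-\gamma)J(\pi)=\E_{d_\pi}[q-\mathcal B^\pi q]$. Also, $\Delta_{\pi,q}$ has conditional mean $\mathcal B^\pi q-q$ given $(s,a)$. So Assumption~\ref{as:real}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:dev} give, for every $\pi\in\Pi$,
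\begin{equation}\label{eq:good}
|v_\pi(q_\pi^\circ)-(1-\gamma)J(\pi)|\le\sqrt{\eQ},\qquad \ell_\pi(q^\circ_\pi)\le\eta.
\end{equation}
The follower could have played $q^\circ_\pi$. Therefore, for every $\pi\in\Pi$,
\begin{equation}\label{eq:follow}
v_\pi(\ql^\pi)+\beta\,\ell_\pi(\ql^\pi)^2\le v_\pi(q^\circ_\pi)+\beta\eta^2.
\end{equation}
Since $0\le v_\pi\le(1-\gamma)V$ on $\Q$, this also shows that $\sqrt{\eta^2+V/\lambda}$ is at least the radius \eqref{eq:radius}.

Fix the comparator $\pi$ and a radius $\varepsilon_n$ at least \eqref{eq:radius}. Let $W=v_\pi(q^\pi_{\max}-q^\pi_{\min})\ge0$ be the width of the version space. Both $q_\pi^\circ$ and $\ql^\pi$ lie in that space, so
\begin{equation}\label{eq:width}
v_\pi(q^\circ_\pi)-v_\pi(\ql^\pi)\le W.
\end{equation}

\emph{The width bounds the regret.} Use \eqref{eq:width}, then the leader's optimality, then \eqref{eq:follow} at $\pih$:
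\[
v_\pi(q_\pi^\circ)-W\le v_\pi(\ql^\pi)\le v_{\pih}(\ql^{\pih})\le v_{\pih}(q^\circ_{\pih})+\beta\eta^2.
\]
By \eqref{eq:good},
\begin{equation}\label{eq:gap}
\Gap(\pi,\pih)\le W+\beta\eta^2+2\sqrt{\eQ}.
\end{equation}

\emph{The radius bounds the width.} For $q\in\Q_{\varepsilon_n}$ and $\tau\in\Hk$, Lemma~\ref{lem:dev} gives $|\E_\mu[\tau\Delta_{\pi,q}]|\le\|\tau\|_K(\varepsilon_n+\zeta)\le2\|\tau\|_K\varepsilon_n$. The function $g$ is the conditional mean of $\Delta_{\pi,q^\pi_{\min}}-\Delta_{\pi,q^\pi_{\max}}$. Hence, by \eqref{eq:tele},
\begin{equation}\label{eq:W}
W=\E_{d_\pi}g=\eoff+\ebias(\tau)+\E_\mu[\tau g]\le\eoff+\ebias(\tau)+4\|\tau\|_K\varepsilon_n.
\end{equation}
Together with \eqref{eq:gap}, this proves \eqref{eq:any}.

\emph{The width bounds the radius.} For the radius \eqref{eq:radius}, inequalities \eqref{eq:follow} and \eqref{eq:width} and $W\ge0$ give $\beta\varepsilon_n^2\le W+\beta\eta^2$. Thus
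\[
4\|\tau\|_K\varepsilon_n\le\frac{8\|\tau\|_K^2}{\beta}+\frac{\beta\varepsilon_n^2}{2}\le\frac{8\|\tau\|_K^2}{\beta}+\frac{W+\beta\eta^2}{2}.
\]
Insert this in \eqref{eq:W} and solve for $W$:
\[
W\le2\eoff+2\ebias(\tau)+16\|\tau\|_K^2/\beta+\beta\eta^2.
\]
Together with \eqref{eq:gap}, this proves \eqref{eq:main}.\qed

\medskip
The theorem also holds if the follower replaces $\ell_\pi(q)^2$ by the corresponding $U$-statistic, which omits the terms with $i=j$. The two differ by at most $8\kappa^2V^2/n$. So \eqref{eq:follow}, the only use of the follower's optimality, remains true after $c_0$ is increased by $4$.

\section{Proofs of Theorems~\ref{thm:zq}--\ref{thm:linear}}

Every $\tau$ in the definition of $C_\pi$ has $\ebias(\tau)=0$. Hence \eqref{eq:main} gives
\begin{equation}\label{eq:C}
\Gap(\pi,\pih)\le2\eoff+16C_\pi^2/\beta+2\beta\eta^2+2\sqrt{\eQ}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:zq}]
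Here $1/\beta=V\alpha^2+\kappa\sqrt{\eQ}$ and $\eta^2\le2c_0^2V^2\alpha^3+2\kappa^2\eQ$, so
\[
\beta\eta^2\le2c_0^2V\alpha+2\kappa\sqrt{\eQ}.
\]
If $\alpha\le1$, then \eqref{eq:C} yields $\Gap(\pi,\pih)\le2\eoff+cV\alpha+c\kappa\sqrt{\eQ}$, which is \eqref{eq:zq}. If $\alpha>1$, the same bound holds because $\Gap(\pi,\pih)\le V$ and $|\eoff|\le2V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Put $\beta=1/\eta$ in \eqref{eq:C} and use $\sqrt{\eQ}\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Choose bounded functions $g_1,\dots,g_k$ whose span contains $(I-\gamma P^\pi)\Q$. The linear map $Tw=(\E_\mu[wg_j])_{j\le k}$ is continuous from $L_1(\mu)$ to $\mathbb R^k$. By density, $Tw_\pi$ lies in the closure of $T\Hk$. A subspace of $\mathbb R^k$ is closed, so $Tw_\pi=T\tau$ for some $\tau\in\Hk$, and $C_\pi<\infty$. Now put $1/\beta=V\alpha^2$ and $\eta^2=c_0^2V^2\alpha^3$ in \eqref{eq:C}.
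\end{proof}

\end{document}
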